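\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs,geometry,indentfirst,titlesec}

\title{\Large Optimal global Carleman estimates and the cost of null controllability for a stochastic Cahn-Hilliard type equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dxt}{\,\dd x\dd t}
\newcommand{\dt}{\,\dd t}
\newcommand{\dx}{\,\dd x}
\newcommand{\LF}{L^2_{\mathbb F}}
\titleformat*{\section}{\normalsize\bfseries\rmfamily}
\titleformat*{\subsection}{\normalsize\bfseries\rmfamily}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the Carleman estimates of Zhang, Gao and Yuan for the clamped one-dimensional backward stochastic fourth order parabolic equation with $H^{-2}$-valued sources can be improved, the second large parameter being fixed. The factor $\lambda^4\xi^5$ in front of the martingale integrand can be lowered to $(\lambda\xi)^{7/2}$, which is below the power four of the earlier estimates. The power $7/2$ is optimal for every $C^2$ weight whose space derivative is nonzero at some point away from the control region, even if an arbitrary polynomial loss is allowed on the source. As a consequence, a stochastic Cahn-Hilliard type equation whose Lipschitz drift depends on the diffusion control, with a large Lipschitz constant $M$, is null controllable at the cost $\exp(CM^{4/7})$. An example shows that $4/7$ cannot be lowered for drifts that are Lipschitz in mean square, when random initial data are allowed and the control region is not dense.
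\end{abstract}

\noindent{\it Key Words: Carleman estimate, optimality, cost of null controllability, stochastic Cahn-Hilliard equation}

\section{Introduction and Main Results}
\subsection{Motivation}
The Cahn-Hilliard equation \cite{CH} is the basic fourth order model of phase separation in a binary mixture. Cook \cite{Cook} added noise to it in order to account for thermal fluctuations. To steer such a model to rest, one usually employs a localized control in the drift and a second control in the diffusion. The main tool is a Carleman estimate for the backward stochastic adjoint equation.

This estimate has one term with no deterministic counterpart, namely a weighted norm of the martingale integrand. By duality, its weight decides how large the diffusion control is. Zhang, Gao and Yuan \cite{ZGY} proved null controllability for a semilinear stochastic Cahn-Hilliard type equation by means of new Carleman estimates, in which this weight is $\lambda^4\mu^4\xi^5$. In \cite[Remark 1.10]{ZGY} they point out that the power of $\xi$ is five, whereas it is four in \cite{GCL}, and they attribute the difference to their weight function. We ask what the right power is. The answer is $7/2$, for $\lambda$ as well as for $\xi$.

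\subsection{Statement of main results}
Let $0<T<1$, $G=(0,1)$ and $Q=(0,T)\times G$. Let $G_0\subset G$ be a nonempty open set with indicator function $\chi_{G_0}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(G)$, and $\|\cdot\|_J$ for the norm of $L^2(J)$.

Let $B$ be a real Brownian motion on $(\Omega,\mathcal F,\mathbb P)$. The filtration $\{\mathcal F_t\}$ is the augmented one generated by $B$ and by a $\sigma$-field $\mathcal F_0$ independent of $B$. The setting of \cite{ZGY} corresponds to a trivial $\mathcal F_0$. We denote by $\LF(0,T;H)$ the space of square integrable predictable $H$-valued processes, and we put $|X|_\Omega=(\EE|X|^2)^{1/2}$ and
\[
\mathcal H_T=\LF(\Omega;C([0,T];L^2(G)))\cap\LF(0,T;H_0^2(G)).
\]

Consider the control system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\dd y+y_{xxxx}\dt=[f(y,U)+\chi_{G_0}u]\dt+U\,\dd B(t)&&\text{in }Q,\\
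&y=y_x=0&&\text{on }(0,T)\times\{0,1\},\\
&y(0)=y_0&&\text{in }G,
\end{aligned}\right.
\end{equation}
where $y_0\in L^2_{\mathcal F_0}(\Omega;L^2(G))$ and $(u,U)\in\LF(0,T;L^2(G_0))\times\LF(0,T;L^2(G))$. For $\kappa,M\ge0$, we write $f\in\mathscr N(\kappa,M)$ if the following two conditions hold.

\medskip
\noindent${\bf(A_1).}$ $f$ maps $\LF(0,T;H_0^2(G))\times\LF(0,T;L^2(G))$ into $\LF(0,T;L^2(G))$, and $f(0,0)=0$.

\smallskip
\noindent${\bf(A_2).}$ For any $(y,U)$ and $(\tilde y,\tilde U)$, at almost every point of $Q$,
\[
|f(y,U)-f(\tilde y,\tilde U)|_\Omega\le\kappa\sum_{j=0}^2|\partial_x^j(y-\tilde y)|_\Omega+M|U-\tilde U|_\Omega .
\]

\begin{remark}
The class $\mathscr N(\kappa,0)$ contains the nonlinearities $f(\omega,t,x,y,y_x,y_{xx})$ of \cite{ZGY}. Condition $(A_2)$ also admits mean-field terms. The case $M>0$ describes a diffusion control that affects the drift, as is customary in \cite{LZ}. We omit a diffusion term $g$, since $g+U$ can be renamed as the control \cite[Remark 1.2]{ZGY}. The energy estimate and a Picard iteration with an exponential weight in time give a unique solution $y\in\mathcal H_T$ of \eqref{sys}.
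\end{remark}

We call $(u,U)$ a {\it null control} for $y_0$ if $y(T)=0$ almost surely.

For deterministic fourth order parabolic equations in one dimension, Carleman estimates and controllability results were obtained in \cite{CM,Gao,Zhou}. Stochastic second order equations were treated in \cite{TZ,Liu}, and stochastic fourth order equations in \cite{GCL,LW22,EOR}. For the stochastic heat equation, Huang and Liu \cite{HL} recently showed that the diffusion control cannot be dropped in general. Semilinear equations were handled in \cite{HLP,ZGY} by a contraction argument, based on weights of the type introduced in \cite{BEG}. L\"u and Wang \cite{LW26} obtain adapted controls by projecting samplewise deterministic ones.

Our controllability result gives an upper and a lower bound with matching exponents in $M$.

\begin{theorem}\label{cost}
{\rm(i)} There is $C=C(T,G_0)$ with the following property. For all $\kappa,M\ge0$ and $f\in\mathscr N(\kappa,M)$, every $y_0$ has a null control such that
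\[
\EE\int_0^T\big(\|u\|_{G_0}^2+\|U\|^2\big)\dt\le\exp\big(C(1+\kappa^{2/3}+M^{4/7})\big)\,\EE\|y_0\|^2 .
\]

{\rm(ii)} Assume that $G\setminus\overline{G_0}\ne\emptyset$ and that $\mathcal F_0$ carries a uniformly distributed random variable. For each $\varepsilon>0$ there are $\kappa_*,M_*>0$ and a datum $y_0\ne0$ with the following property. For every $M\ge M_*$ there is a linear $f\in\mathscr N(\kappa_*,M)$ for which every null control for $y_0$ satisfies
\[
\EE\int_0^T\|U\|^2\dt\ge\exp\big(M^{4/7-\varepsilon}\big)\,\EE\|y_0\|^2 .
\]
\end{theorem}

\begin{remark}
With the factor $\lambda^4$ of \cite{GCL,ZGY}, the proof of {\rm(i)} would give $M^{2/3}$ in place of $M^{4/7}$. No weight function appears in {\rm(ii)}, so no other choice of weights can improve the exponent in this class.
\end{remark}

\begin{remark}
The assumption on $\mathcal F_0$ holds if the control starts at a positive time in a Brownian filtration. The drift constructed for {\rm(ii)} is of mean-field type. We do not prove that $4/7$ is optimal for the smaller class of pathwise Lipschitz drifts, or for deterministic initial data. Theorems \ref{carleman} and \ref{optimal} below have no such restriction.
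\end{remark}

Both parts of Theorem \ref{cost} come from the backward equation
\begin{equation}\label{back}
\left\{\begin{aligned}
&\dd r-r_{xxxx}\dt=\Phi\dt+R\,\dd B(t)&&\text{in }Q,\\
&r=r_x=0&&\text{on }(0,T)\times\{0,1\},\\
&r(T)=r_T&&\text{in }G,
\end{aligned}\right.
\end{equation}
where $\Phi=\phi_0+\partial_x\phi_1+\partial_x^2\phi_2$. For $\phi_j\in\LF(0,T;L^2(G))$ and $r_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$, it has a unique solution $(r,R)\in\mathcal H_T\times\LF(0,T;L^2(G))$; see \cite[Chapter 4]{LZ}.

We use the weights of \cite{ZGY}, with a smooth $\beta$. Fix an open interval $G'\subset\subset G_0$ and a function $\beta\in C^\infty(\overline G)$ such that
\[
0<\beta\le1\ \text{in }G,\qquad\beta(0)=\beta(1)=0,\qquad|\beta'|\ge\alpha_0>0\ \text{on }\overline G\setminus G'.
\]
Fix $m\ge1$. For $\lambda\ge1$ and $\mu\ge2$, put $\sigma=\lambda^3\mu^4e^{\mu(30m-6)}$. Let $\gamma\in C^2([0,T))$ satisfy
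\[
\gamma(t)=\begin{cases}1+(1-4t/T)^\sigma,&0\le t\le T/4,\\ 1,&T/4\le t\le T/2,\\ (T-t)^{-m},&3T/4\le t<T,\end{cases}
\]
and let it be a fixed increasing function on $[T/2,3T/4]$. Set
\begin{equation}\label{weight}
\begin{gathered}
\alpha(x)=e^{\mu(10m+\beta(x))}-\mu e^{\mu(10m+10)},\qquad\xi=\gamma(t)e^{\mu(10m+\beta(x))},\\
s(t)=\lambda\gamma(t),\qquad\ell=s(t)\alpha(x),\qquad\theta=e^\ell .
\end{gathered}
\end{equation}
The parameter $\mu$ will be large and fixed, so $\lambda\xi$ is comparable to $s$. Since $\alpha<0$, each $s^k\theta$ is bounded uniformly in $\lambda$ and tends to zero as $t\to T$. The positive constants $c,C$ may depend on $T$, $G_0$, $\mu$ and the fixed choices above, but not on $\lambda$.

\begin{theorem}\label{carleman}
There is $\mu_0$ such that, for each $\mu\ge\mu_0$, there are $\lambda_0$ and $C$ for which every solution of \eqref{back} satisfies, for all $\lambda\ge\lambda_0$,
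\begin{equation}\label{CE}
\begin{split}
&\lambda^4\,\EE\|\theta(0)r(0)\|^2+\sum_{i=0}^2\EE\int_Qs^{7-2i}\theta^2|\partial_x^ir|^2\dxt\\
&\le C\,\EE\bigg(\int_0^T\!\!\int_{G_0}s^7\theta^2r^2\dxt+\sum_{j=0}^2\int_Qs^{2j}\theta^2\phi_j^2\dxt+\int_Qs^{7/2}\theta^2R^2\dxt\bigg).
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
For fixed $\mu$, the factors compare as follows. The remaining terms are unchanged.
\[
\begin{array}{l|cccc}
&r(0)&\phi_1&\phi_2&R\\ \hline
\text{\cite[Theorem 1.3]{ZGY}}&\lambda^3&\lambda^2\xi^3&\lambda^4\xi^5&\lambda^4\xi^5\\
\text{Theorem \ref{carleman}}&\lambda^4&\lambda^2\xi^2&\lambda^4\xi^4&\lambda^{7/2}\xi^{7/2}
\end{array}
\]
Unlike \cite{ZGY}, we do not track the dependence on $\mu$. The first three gains follow from energy estimates, and the main point is the last one. To our knowledge, no power below four was known for this term.
\end{remark}

The next theorem shows that none of these powers can be improved further.

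\begin{theorem}\label{optimal}
Assume that $G\setminus\overline{G_0}\ne\emptyset$. Let $i\in\{0,1,2\}$ and $a,b_0,b_1,b_2,b\in\mathbb R$.

{\rm(i)} Let $\varphi$ be any $C^2$ function on an open set $\mathcal V\subset(0,T)\times(G\setminus\overline{G_0})$ such that $\varphi_x\not\equiv0$. Suppose that
\begin{equation}\label{hyp}
\EE\int_{\mathcal V}\lambda^ae^{2\lambda\varphi}|\partial_x^ir|^2\dxt\le C\,\EE\int_{\mathcal V}e^{2\lambda\varphi}\Big(\sum_{j=0}^2\lambda^{b_j}\phi_j^2+\lambda^bR^2\Big)\dxt
\end{equation}
for all large $\lambda$ and all solutions of \eqref{back} with $r,R,\phi_j$ supported in $\mathcal V$. Then
\begin{equation}\label{nec}
b\ge a+2i-\tfrac72,\qquad b_j\ge a+2i+2j-7\quad(j=0,1,2).
\end{equation}

{\rm(ii)} Fix $\lambda$ and $\mu$, and take $\mathcal V=(0,T)\times(G\setminus\overline{G_0})$. Suppose that \eqref{hyp} holds for the same solutions with $e^{\lambda\varphi}$ replaced by the weight $\theta$ of \eqref{weight}, and with $\lambda^a,\lambda^{b_j},\lambda^b$ replaced by $\xi^a,\xi^{b_j},\xi^b$. Then \eqref{nec} holds.

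{\rm(iii)} The factor $\lambda^4$ in \eqref{CE} cannot be replaced by a higher power of $\lambda$.
\end{theorem}

\begin{remark}
In \eqref{CE} we have $a=7-2i$, and all the inequalities in \eqref{nec} are equalities. The bound on $b$ does not involve the $b_j$. Hence no polynomial loss on the sources can reduce the power in front of $R$.
\end{remark}

The power four arises when It\^o's formula is applied to the quadratic form of the symmetric part of the conjugated operator. This form can be as negative as $-cs^4$. We avoid that step. We write $r$ as a stochastic integral of deterministic solutions, one starting at each time $\tau$ with the value $R(\tau)$. We then multiply the Carleman identity for each of them by a function that vanishes at $\tau$ and rises over a time $s^{-7/2}$. The weight of $R$ comes out as the square root of the weight of $r$. The same argument lowers the factor $\lambda^2$ of Tang and Zhang \cite{TZ} to $\lambda^{3/2}$ for the stochastic heat equation; see Appendix A.

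Several ingredients are borrowed. The representation of $r$ is that of Hu and Peng \cite{HP}. Reductions of stochastic estimates to deterministic ones appear in \cite{Liu,LW26}. The differential inequality for a weighted norm is the one behind logarithmic convexity, as in \cite{EKPV}. Testing Carleman estimates on wave packets goes back to H\"ormander \cite[Chapter VIII]{Hor}. Lower bounds on the cost by means of rapidly decaying adjoint solutions are due to Duyckaerts, Zhang and Zuazua \cite{DZZ}, who build on Meshkov \cite{Mesh}.

Section 2 contains the proofs of Theorems \ref{carleman} and \ref{optimal}, and Section 3 that of Theorem \ref{cost}.

\section{The proof of Theorem \ref{carleman} and Theorem \ref{optimal}}

We first record the properties of the weight. Put $p=\ell_x=\lambda\mu\xi\beta'$ and $\bar p=\max_x|p(0,x)|$.

\begin{lemma}\label{Lweight}
If $\mu$ is large and fixed and $\lambda$ is large, then
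\begin{gather}
|\partial_x^k\ell|\le Cs,\quad|\partial_x^k\ell_t|\le Cs^4\ \ (0\le k\le6),\quad|\ell_{tt}|\le Cs^7,\quad|s'|\le Cs^4\quad\text{in }Q,\label{w1}\\
|p|\ge cs,\quad p_x\ge cs,\quad|p_t|\le|p|^3p_x,\quad|\ell_{tt}|\le p^6p_x\quad\text{for }x\in\overline G\setminus G',\label{w2}\\
\ell_t(0,x)\ge10\bar p^4,\qquad\bar p\ge c\lambda.\label{w3}
\end{gather}
\end{lemma}

\begin{proof}
On $[0,T/4]$ we have $|\gamma'|\le4\sigma/T$ and $|\gamma''|\le16\sigma^2/T^2$. On $[T/4,T)$ we have $|\gamma'|\le C\gamma^2$ and $|\gamma''|\le C\gamma^3$. This gives \eqref{w1}.

For large $\mu$ and $x\notin G'$, we have $p_x\ge\frac12\alpha_0^2\lambda\mu^2\xi$. Hence
\[
p^2p_x\ge\tfrac12\alpha_0^4\lambda^3\mu^4e^{30\mu m}\gamma^3,\qquad p^6p_x\ge\tfrac12\alpha_0^8\lambda^7\mu^8e^{70\mu m}\gamma^7 .
\]
Note that $p_t=p\gamma'/\gamma$. On $[0,T/4]$,
\[
|\gamma'/\gamma|\le4T^{-1}\lambda^3\mu^4e^{\mu(30m-6)},\qquad|\ell_{tt}|\le16T^{-2}\lambda^7\mu^9e^{\mu(70m-2)} .
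\]
So \eqref{w2} holds on $[0,T/4]$ for large $\mu$. It then holds on $[T/4,T)$ for large $\lambda$. Finally,
\[
\ell_t(0,x)\ge4(\mu-1)\lambda^4\mu^4e^{\mu(40m+4)},\qquad c\lambda\le\bar p\le2\lambda\mu e^{\mu(10m+1)}\max|\beta'| ,
\]
and \eqref{w3} follows for large $\mu$.
\end{proof}

From now on $\mu$ is fixed and $\lambda$ is large. If $w=\theta\rho$, then $\theta(\rho_t-\rho_{xxxx})=w_t-Sw-Kw$, where
\begin{align*}
Sw&=w_{xxxx}+6(p^2w_x)_x+(p^4+3p_x^2+4pp_{xx}+\ell_t)w,\\
Kw&=-4pw_{xxx}-6p_xw_{xx}-4(p^3+p_{xx})w_x-(6p^2p_x+p_{xxx})w .
\end{align*}
Here $S-\ell_t$ and $K$ are the parts of $(\partial_x-p)^4$ that are even and odd in $p$. The formal adjoint of $(\partial_x-p)^4$ is $(\partial_x+p)^4$. Hence $S$ is symmetric and $K$ is skew-symmetric on $H^4(G)\cap H_0^2(G)$.

The next lemma is the usual Carleman computation, carried out at a fixed time.

\begin{lemma}\label{Lslice}
For $t\in[0,T)$ and $w\in H^4(G)\cap H_0^2(G)$,
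\begin{equation}\label{slice}
\langle S_tw,w\rangle+2\langle Sw,Kw\rangle+\|Sw\|^2\ge c_0s^7\|w\|^2-Cs^7\|w\|_{G_0}^2 ,
\end{equation}
where $c_0>0$ is independent of $t$, $\lambda$ and $w$.
\end{lemma}

\begin{proof}
{\it Step 1.} Write $w_j=\partial_x^jw$ and $\mathcal E_J=\sum_{j=0}^3s^{7-2j}\|w_j\|_J^2$. The symbol $\simeq$ means equality up to an error bounded by $Cs^{-1}\mathcal E_G$. Thus $\int_Gg\,w_iw_k\dx\simeq0$ whenever $i,k\le3$ and $|g|\le Cs^{6-i-k}$.

In particular, $\langle(3p_x^2+4pp_{xx})w,Kw\rangle\simeq0$. The terms $-4p_{xx}w_1-p_{xxx}w$ of $Kw$ are also negligible in the three products below; in the product with $w_4$, integrate by parts once to see this. The remaining terms of $Kw$ are
\[
-4pw_3,\qquad-6p_xw_2,\qquad-4p^3w_1,\qquad-6p^2p_xw .
\]
We integrate by parts, using $w=w_1=0$ at the endpoints, and list their four contributions in this order:
\begin{align*}
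2\langle w_4,Kw\rangle&\simeq\int_G\big[(4+12)p_xw_3^2+(-36-12)p^2p_xw_2^2\big]\dx\\
&\qquad-\big[4pw_3^2+12p_xw_2w_3-4p^3w_2^2\big]_0^1,\\
2\langle6(p^2w_1)_x,Kw\rangle&\simeq\int_G\big[(168-72)p^2p_xw_2^2+(24+72)p^4p_xw_1^2\big]\dx-\big[24p^3w_2^2\big]_0^1,\\
2\langle p^4w,Kw\rangle&\simeq\int_G\big[(-60+12)p^4p_xw_1^2+(28-12)p^6p_xw^2\big]\dx .
\end{align*}
Since $K$ is skew-symmetric, \eqref{w1} gives
\begin{align*}
2\langle\ell_tw,Kw\rangle=-\langle[K,\ell_t]w,w\rangle&\simeq\int_G\big(-12pp_tw_1^2+4p^3p_tw^2\big)\dx,\\
\langle S_tw,w\rangle&\simeq\int_G\big(-12pp_tw_1^2+(4p^3p_t+\ell_{tt})w^2\big)\dx .
\end{align*}
Adding these relations, we find
\begin{align*}
\langle S_tw,w\rangle+2\langle Sw,Kw\rangle\simeq{}&\int_G16p_x\big(w_3^2+3p^2w_2^2+3p^4w_1^2+p^6w^2\big)\dx\\
&+\int_G\big(-24pp_tw_1^2+(8p^3p_t+\ell_{tt})w^2\big)\dx\\
&-\big[4pw_3^2+12p_xw_2w_3+20p^3w_2^2\big]_0^1 .
\end{align*}
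We have $p(t,0)\ge cs$, $p(t,1)\le-cs$ and $|p_x|\le Cs$. So the last line is nonnegative for large $\lambda$. By \eqref{w2} outside $G'$ and \eqref{w1} inside $G'$,
\begin{equation}\label{comm}
\langle S_tw,w\rangle+2\langle Sw,Kw\rangle\ge c\,\mathcal E_G-C\mathcal E_{G'} .
\end{equation}

{\it Step 2.} For every $\epsilon>0$, interpolation on the interval $G'$ gives
\[
\mathcal E_{G'}\le\epsilon s^{-1}\|w_4\|_{G'}^2+C_\epsilon s^7\|w\|_{G'}^2 .
\]
The definition of $S$ and \eqref{w1} give $s^{-1}\|w_4\|_{G'}^2\le2s^{-1}\|Sw\|^2+C\mathcal E_{G'}$. Choosing $\epsilon$ small, we obtain $\mathcal E_{G'}\le Cs^{-1}\|Sw\|^2+Cs^7\|w\|_{G'}^2$. Inserting this in \eqref{comm} proves \eqref{slice} for large $\lambda$.
\end{proof}

The gain comes from the following elementary lemma. Its conclusion does not involve $H(\tau)$.

\begin{lemma}\label{Lscalar}
Let $Y\ge0$, $H$ and $\Gamma>0$ be locally absolutely continuous on $[\tau,T)$. Let $D\ge0$ be integrable, and let $c_0>0$. Assume that $H(t)\to0$ as $t\to T$ and that
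\begin{equation}\label{ode}
|\Gamma'|\le\tfrac12\Gamma^2,\qquad|Y'-2H|\le2\sqrt{YD},\qquad H'\ge c_0\Gamma^2Y-D .
\end{equation}
Then, with $C$ depending only on $c_0$,
\[
\int_\tau^T\Gamma^2Y\dt\le C\Big(\Gamma(\tau)Y(\tau)+\int_\tau^TD\dt\Big).
\]
\end{lemma}

\begin{proof}
Let $\eta(t)=1-\exp(-\int_\tau^t\Gamma)$. Then $\eta(\tau)=0$, $0\le\eta\le1$, and
\[
\eta'=(1-\eta)\Gamma,\qquad\eta''=(1-\eta)(\Gamma'-\Gamma^2)\le-\tfrac12(1-\eta)\Gamma^2 .
\]
For $\tau<t_1<T$, two integrations by parts give
\begin{align*}
\int_\tau^{t_1}\eta H'\dt&\le|H(t_1)|-\frac12\int_\tau^{t_1}\eta'Y'\dt+\int_\tau^{t_1}\Gamma\sqrt{YD}\dt\\
&\le|H(t_1)|+\frac12\Gamma(\tau)Y(\tau)+\frac12\int_\tau^{t_1}\eta''Y\dt+\int_\tau^{t_1}\Gamma\sqrt{YD}\dt .
\end{align*}
By the last inequality in \eqref{ode}, it follows that
\[
\int_\tau^{t_1}\Big(c_0\eta+\frac{1-\eta}4\Big)\Gamma^2Y\dt\le|H(t_1)|+\frac12\Gamma(\tau)Y(\tau)+\int_\tau^{t_1}\big(D+\Gamma\sqrt{YD}\big)\dt .
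\]
The bracket on the left is at least $\min\{c_0,1/4\}$. Apply Young's inequality and let $t_1\to T$.
\end{proof}

We deduce a deterministic estimate on $(\tau,T)$, with a constant independent of $\tau$.

\begin{lemma}\label{Ldet}
Let $0\le\tau<T$, and let $\phi_0,\phi_1,\phi_2\in L^2((\tau,T)\times G)$. Suppose that $\rho\in C([\tau,T];L^2(G))\cap L^2(\tau,T;H_0^2(G))$ solves $\rho_t-\rho_{xxxx}=\Phi:=\sum_j\partial_x^j\phi_j$. Put
\[
\mathcal A_\tau=\sum_{i=0}^2\int_\tau^Ts^{7-2i}\|\theta\partial_x^i\rho\|^2\dt,\qquad
\mathcal B_\tau=\int_\tau^T\Big(s^7\|\theta\rho\|_{G_0}^2+\sum_{j=0}^2s^{2j}\|\theta\phi_j\|^2\Big)\dt .
\]
Then
\begin{equation}\label{det1}
\mathcal A_\tau\le C\big(\mathcal B_\tau+s(\tau)^{7/2}\|\theta(\tau)\rho(\tau)\|^2\big).
\end{equation}
If $\tau=0$, we also have
\begin{equation}\label{det2}
\lambda^4\|\theta(0)\rho(0)\|^2+\mathcal A_0\le C\mathcal B_0 .
\end{equation}
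\end{lemma}

\begin{proof}
All the weights are bounded. By density, we may assume that $\rho(T)\in H_0^2(G)$ and $\phi_j\in C_0^\infty((\tau,T)\times G)$. All solutions below then belong to $H^1(\tau,T;L^2)\cap L^2(\tau,T;H^4\cap H_0^2)$.

{\it Step 1. Sources in $L^2$.} Put $w=\theta\rho$ and $F=\theta\Phi$, so that $w_t=Sw+Kw+F$. Let $Y=\|w\|^2$ and $H=\langle Sw,w\rangle$. Then $Y'=2H+2\langle F,w\rangle$. By Lemma \ref{Lslice},
\[
H'=\langle S_tw,w\rangle+2\langle Sw,Kw\rangle+2\|Sw\|^2+2\langle Sw,F\rangle\ge c_0s^7Y-D,
\]
where $D=\|F\|^2+Cs^7\|w\|_{G_0}^2$. Also $H(t)\to0$ as $t\to T$. For $\Gamma=s^{7/2}$, \eqref{w1} gives $|\Gamma'|\le Cs^{13/2}\le\frac12\Gamma^2$. So Lemma \ref{Lscalar} yields
\begin{equation}\label{L2a}
\int_\tau^Ts^7\|w\|^2\dt\le C\Big(s(\tau)^{7/2}\|w(\tau)\|^2+\int_\tau^TD\dt\Big).
\end{equation}
If $\tau=0$, then \eqref{w3} and $\|w_x\|^2\le\|w\|\|w_{xx}\|$ give, at $t=0$,
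\[
H\ge\|w_{xx}\|^2-6\bar p^2\|w\|\|w_{xx}\|+(10\bar p^4-C\lambda^2)\|w\|^2\ge c\lambda^4\|w\|^2 .
\]
Integrating $H'\ge c_0s^7Y-D$ over $(0,T)$, we therefore get
\begin{equation}\label{L2b}
\lambda^4\|w(0)\|^2+\int_0^Ts^7\|w\|^2\dt\le C\int_0^TD\dt .
\end{equation}

{\it Step 2. Sources in $H^{-2}$.} Put
\[
\|v\|_s^2=\sum_{i=0}^2s^{-2i}\|\partial_x^iv\|^2,\qquad W^2=\sum_{j=0}^2s^{2j}\|\theta\phi_j\|^2 .
\]
For $v\in H^4\cap H_0^2$, integration by parts and \eqref{w1} give
\begin{equation}\label{gard}
\langle Sv,v\rangle\ge cs^4\|v\|_s^2-C_1s^4\|v\|^2,\qquad|\langle\theta\Phi,v\rangle|\le CW\|v\|_s .
\end{equation}
Let $\hat\rho$ be the clamped solution of
\[
\hat\rho_t-\hat\rho_{xxxx}-C_1s^4\hat\rho=\Phi,\qquad\hat\rho=0\ \text{for $t$ near }T ,
\]
and put $\hat w=\theta\hat\rho$. By \eqref{gard} and $|(s^4)'|\le Cs^7$, we have
\[
(s^4\|\hat w\|^2)'\ge cs^8\|\hat w\|_s^2-CW^2
\]
for large $\lambda$. Hence
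\begin{equation}\label{aux}
s(\tau)^4\|\hat w(\tau)\|^2+\int_\tau^Ts^8\|\hat w\|^2\dt\le C\int_\tau^TW^2\dt .
\end{equation}
The difference $\rho-\hat\rho$ solves the equation with the $L^2$ source $-C_1s^4\hat\rho$. Apply \eqref{L2a} and \eqref{L2b} to it, and use \eqref{aux}. This proves \eqref{det1} and \eqref{det2} with $\mathcal A_\tau$ replaced by $\int_\tau^Ts^7\|w\|^2\dt$.

{\it Step 3. The derivatives.} By \eqref{gard}, the function $w=\theta\rho$ satisfies
\[
(s^3\|w\|^2)'\ge cs^7\|w\|_s^2-Cs^7\|w\|^2-CW^2 .
\]
The integral of the left side over $(\tau,T)$ is nonpositive. Therefore
\[
\mathcal A_\tau\le C\int_\tau^Ts^7\|w\|_s^2\dt\le C\int_\tau^T\big(s^7\|w\|^2+W^2\big)\dt ,
\]
which completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{carleman}:]
{\it Step 1. Representation of the solution.} A bar denotes $\EE[\,\cdot\,|\mathcal F_0]$. By martingale representation,
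\[
r_T=\bar r_T+\int_0^T\varrho(\tau)\,\dd B(\tau),\qquad\phi_j(t)=\bar\phi_j(t)+\int_0^t\psi_j(t,\tau)\,\dd B(\tau).
\]
The kernels are square integrable, jointly measurable and predictable in $\tau$. For $\psi_j$, this is immediate for simple processes and follows in general from It\^o's isometry.

Let $A$ be the clamped realization of $\partial_x^4$. For almost every $(\omega,\tau)$, define
\[
\rho(t,\tau)=e^{-(T-t)A}\varrho(\tau)-\int_t^Te^{-(t'-t)A}\sum_j\partial_x^j\psi_j(t',\tau)\,\dd t',\qquad\tau\le t\le T .
\]
Thus $\rho(\cdot,\tau)$ solves the equation of Lemma \ref{Ldet} on $(\tau,T)$, with the sources $\psi_j(\cdot,\tau)$. Likewise, $\bar r$ solves it pathwise on $(0,T)$ with the sources $\bar\phi_j$. We claim that
\begin{equation}\label{rep}
r(t)=\bar r(t)+\int_0^t\rho(t,\tau)\,\dd B(\tau),\qquad R(\tau)=\rho(\tau,\tau).
\end{equation}
Indeed, test against an eigenfunction of $A$ and insert
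\[
\rho(t,\tau)=\rho(\tau,\tau)+\int_\tau^t\Big(A\rho+\sum_j\partial_x^j\psi_j\Big)(t',\tau)\,\dd t' .
\]
The stochastic Fubini theorem shows that the pair on the right of \eqref{rep} solves \eqref{back}. Uniqueness proves the claim.

{\it Step 2. Summation.} For any bounded deterministic function $g\ge0$ on $Q$ and $i\le2$, It\^o's isometry gives
\[
\EE\int_Qg|\partial_x^ir|^2\dxt=\EE\int_Qg|\partial_x^i\bar r|^2\dxt+\EE\int_0^T\!\!\int_\tau^T\!\!\int_Gg|\partial_x^i\rho(t,\tau)|^2\dxt\,\dd\tau .
\]
The same identity relates $\phi_j$, $\bar\phi_j$ and $\psi_j$. Apply \eqref{det2} to $\bar r$. Apply \eqref{det1} to $\rho(\cdot,\tau)$ and integrate in $\tau$. Add the two inequalities and take expectations. Since $r(0)=\bar r(0)$ and $\rho(\tau,\tau)=R(\tau)$, the result is \eqref{CE}.
\end{proof}

We turn to the examples. They are wave packets that would decay at a rate $\Lambda$ without noise, and whose modulus is kept constant by a random phase. Fix $\psi_*\in C_0^\infty(-1,1)$ with $0\le\psi_*\le1$ and $\psi_*=1$ on $[-\frac12,\frac12]$.

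\begin{lemma}\label{Lpacket}
Let $q\in\mathbb R$ and $h>0$ satisfy $|q|h\ge1$, and put $\Gamma=|q|^3/h$. Let $[x_0-h,x_0+h]\subset G$, and let $\psi$ be one of the two functions
\[
\psi_*\Big(\frac{x-x_0}h\Big),\qquad\psi_*\Big(\frac{x-x_0}h\Big)\psi_*\big(\Gamma(t-t_0)\big).
\]
Call the core the set where the arguments of $\psi_*$ lie in $[-\frac12,\frac12]$. Assume either that $\Gamma\le\Lambda\le q^4$ and $N$ is a positive integer, or that $\Lambda=N=0$.

Then there are complex-valued processes $z,\Phi_z,R_z$, adapted to $B$, smooth in $x$ and supported in $\operatorname{supp}\psi$, such that
\[
\dd z-z_{xxxx}\dt=\Phi_z\dt+R_z\,\dd B(t).
\]
With $E=e^{-q(x-x_0)}$, they satisfy pathwise, for $0\le i\le4$,
\begin{equation}\label{packet}
\begin{gathered}
|\partial_x^iz|\le C_N|q|^iE,\qquad|\partial_x^iz|\ge|q|^iE\ \text{ on the core},\\
|R_z|\le\sqrt{2\Lambda}\,E,\qquad|\Phi_z|\le C_N\Gamma(\Gamma/\Lambda)^NE .
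\end{gathered}
\end{equation}
Here $C_N$ depends only on $N$ and $\psi_*$, and $(\Gamma/\Lambda)^N$ means $1$ if $N=0$.
\end{lemma}

\begin{proof}
As $\varkappa$ runs from $0$ to $|q|$, the number $\operatorname{Re}(-q+\mathrm i\varkappa)^4=q^4-6q^2\varkappa^2+\varkappa^4$ runs from $q^4$ to $-4q^4$. So there is $\zeta\in\mathbb C$ with
\[
\operatorname{Re}\zeta=-q,\qquad\operatorname{Re}\zeta^4=-\Lambda,\qquad|q|\le|\zeta|\le\sqrt2\,|q| .
\]
Put $P=(\zeta+\partial_x)^4-\zeta^4-\partial_t$. Since $|q|h\ge1$, we have $|\partial_x^iP^k\psi|\le C_{i,k}|q|^i\Gamma^k$. Moreover, $P^k\psi=0$ on the core for $k\ge1$. Define
\[
X_0(t)=e^{\mathrm i\sqrt{2\Lambda}B(t)},\qquad X_k(t)=\int_0^te^{-\Lambda(t-t')}X_{k-1}(t')\,\dd t'\quad(1\le k\le N).
\]
Then $|X_0|=1$, and $|X_k|\le\Lambda^{-k}$ for $1\le k\le N$. Also,
\[
\dd X_0+\Lambda X_0\dt=\mathrm i\sqrt{2\Lambda}X_0\,\dd B,\qquad\dd X_k+\Lambda X_k\dt=X_{k-1}\dt .
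\]
Set $\mathsf e=\exp(\zeta(x-x_0)+\mathrm it\operatorname{Im}\zeta^4)$ and $z=\mathsf e\sum_{k=0}^NX_kP^k\psi$. We compute
\begin{align*}
\dd z-z_{xxxx}\dt&=\mathsf e\sum_{k=0}^N\big[(\dd X_k+\Lambda X_k\dt)P^k\psi-X_kP^{k+1}\psi\dt\big]\\
&=-\mathsf eX_NP^{N+1}\psi\dt+\mathrm i\sqrt{2\Lambda}\,\mathsf eX_0\psi\,\dd B .
\end{align*}
Since $|\mathsf e|=E$, and $z=\mathsf eX_0$ on the core, \eqref{packet} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{optimal}:]
By adding the inequalities for the real and imaginary parts, we may apply \eqref{hyp} to complex-valued solutions.

{\it Step 1. Proof of (i).} Choose $(t_0,x_0)\in\mathcal V$ with $\varphi_x(t_0,x_0)\ne0$. In Lemma \ref{Lpacket}, take
\[
q=\lambda\varphi_x(t_0,x_0),\qquad h=\lambda^{-1/2},
\]
and the second choice of $\psi$. Then $\Gamma$ is a constant multiple of $\lambda^{7/2}$. For large $\lambda$, the box $\{|x-x_0|\le h,\ |t-t_0|\le\Gamma^{-1}\}$ lies in $\mathcal V$. On this box, Taylor's formula gives
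\begin{equation}\label{taylor}
|\lambda\varphi(t,x)-\lambda\varphi(t_0,x_0)-q(x-x_0)|\le C .
\end{equation}
Thus $e^{\lambda\varphi}E$ is comparable to a constant on the box. The core occupies a quarter of the box.

Let $0<\epsilon<1/2$ and $\Lambda=\lambda^\epsilon\Gamma$, so that $\Gamma\le\Lambda\le q^4$ for large $\lambda$. Apply \eqref{hyp} to $r=z$, $R=R_z$, $\phi_0=\Phi_z$ and $\phi_1=\phi_2=0$. By \eqref{packet},
\[
\lambda^{a+2i}\le C_N\big(\lambda^{b_0+7-2N\epsilon}+\lambda^{b+7/2+\epsilon}\big).
\]
Choose $N$ with $b_0+7-2N\epsilon<a+2i$. Letting $\lambda\to\infty$ and then $\epsilon\to0$, we get $b\ge a+2i-7/2$.

Next take $\Lambda=N=0$, so that $R_z=0$. Apply \eqref{hyp} to $r=\partial_x^jz$ and $\phi_j=\Phi_z$, with the other two sources equal to zero. This gives $\lambda^{a+2i+2j}\le C\lambda^{b_j+7}$, which proves the rest of \eqref{nec}.

{\it Step 2. Proof of (ii).} Fix $x_0\in G\setminus\overline{G_0}$ and let $t_0\to T$. Put
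\[
s_0=s(t_0),\qquad q=\ell_x(t_0,x_0),\qquad h=s_0^{-1/2}.
\]
Then $|q|$ is comparable to $s_0$, and $\Gamma$ to $s_0^{7/2}$. Since $T-t_0=(\lambda/s_0)^{1/m}$, we have $\Gamma^{-1}=o(T-t_0)$. Hence, on the box, $\xi$ is comparable to $s_0$, $|\ell_t|\le Cs_0^2$ and $|\ell_{xx}|\le Cs_0$. So \eqref{taylor} holds with $\ell$ in place of $\lambda\varphi$. Step 1 now applies with $s_0$ as the large parameter.

{\it Step 3. Proof of (iii).} Take $0\ne v\in C_0^\infty(G\setminus\overline{G_0})$, and set
\[
r=\theta^{-1}v(x)\psi_*(\lambda^4t),\qquad R=0,\qquad\phi_0=r_t-r_{xxxx},\qquad\phi_1=\phi_2=0 .
\]
By \eqref{w1}, $|\theta\phi_0|\le C\lambda^4$, and $\phi_0$ vanishes for $t\ge\lambda^{-4}$. The right side of \eqref{CE} is thus at most $C\lambda^4$, while $\|\theta(0)r(0)\|=\|v\|$.
\end{proof}

\section{The proof of Theorem \ref{cost}}

As in \cite{HLP,ZGY}, we begin with the linear system
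\begin{equation}\label{lin}
\dd y+y_{xxxx}\dt=(\phi+\chi_{G_0}u)\dt+U\,\dd B(t),\qquad y(0)=y_0,
\end{equation}
under the clamped boundary conditions. For solutions of \eqref{lin} and \eqref{back}, It\^o's formula gives
\begin{equation}\label{dual}
\EE\langle y(T),r_T\rangle-\EE\langle y_0,r(0)\rangle=\EE\int_Q\Big((\phi+\chi_{G_0}u)r+UR+\sum_{j=0}^2(-1)^j\phi_j\partial_x^jy\Big)\dxt .
\end{equation}
Let $\mathscr S$ be the Hilbert space of all $\phi\in\LF(0,T;L^2(G))$ such that
\[
\|\phi\|_{\mathscr S}^2=\EE\int_Qs^{-7}\theta^{-2}\phi^2\dxt<\infty .
\]

\begin{theorem}\label{Tlin}
Let $\mu$ and $\lambda$ be as in Theorem \ref{carleman}. There is a linear map $(y_0,\phi)\mapsto(u,U)$, defined on $L^2_{\mathcal F_0}(\Omega;L^2(G))\times\mathscr S$, such that the solution of \eqref{lin} satisfies $y(T)=0$ and
\begin{equation}\label{linest}
\begin{split}
&\EE\int_Q\theta^{-2}\Big(\sum_{j=0}^2s^{-2j}|\partial_x^jy|^2+s^{-7}\chi_{G_0}u^2+s^{-7/2}U^2\Big)\dxt\\
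&\qquad\le C\big(\lambda^{-4}\EE\|\theta(0)^{-1}y_0\|^2+\|\phi\|_{\mathscr S}^2\big).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal X\subset\LF(0,T;L^2(G))^5$ be the subspace of all vectors
\[
\big(\theta\phi_0,\ s\theta\phi_1,\ s^2\theta\phi_2,\ s^{7/2}\theta\chi_{G_0}r,\ s^{7/4}\theta R\big)
\]
that arise from solutions of \eqref{back}. By \eqref{CE}, the expression
\[
\EE\langle y_0,r(0)\rangle+\EE\int_Q\phi r\dxt
\]
is a well-defined linear functional on $\mathcal X$. Its squared norm is bounded by the right side of \eqref{linest}. Let $(v_0,\dots,v_4)\in\overline{\mathcal X}$ be its Riesz representative, which depends linearly on $(y_0,\phi)$.

Set $u=-s^{7/2}\theta v_3$ and $U=-s^{7/4}\theta v_4$. Then \eqref{dual} becomes
\[
\EE\langle y(T),r_T\rangle=\sum_{j=0}^2\EE\int_Q\big(s^j\theta v_j+(-1)^j\partial_x^jy\big)\phi_j\dxt .
\]
The data $r_T$ and $\phi_j$ are arbitrary. Hence $y(T)=0$ and $\partial_x^jy=(-1)^{j+1}s^j\theta v_j$, and \eqref{linest} follows.
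\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{cost}:]
{\it Step 1. The upper bound.} Fix $y_0$. For $\phi\in\mathscr S$, let $\mathscr E\phi=f(y,U)$, where $(y,u,U)$ is given by Theorem \ref{Tlin}. Put $\vartheta=\kappa^2\lambda^{-3}+M^2\lambda^{-7/2}$. The weights are deterministic and $s\ge\lambda$. So $(A_1)$, $(A_2)$, \eqref{linest} and linearity give
\[
\|\mathscr E\phi\|_{\mathscr S}^2\le C\vartheta\big(\lambda^{-4}\EE\|\theta(0)^{-1}y_0\|^2+\|\phi\|_{\mathscr S}^2\big),\qquad\|\mathscr E\phi-\mathscr E\tilde\phi\|_{\mathscr S}^2\le C\vartheta\|\phi-\tilde\phi\|_{\mathscr S}^2 .
\]
Take $\lambda=C_2(1+\kappa^{2/3}+M^{4/7})$, with $C_2\ge\lambda_0$ so large that $C\vartheta\le1/2$. Then $\mathscr E$ has a fixed point $\phi\in\mathscr S$, and
\[
\|\phi\|_{\mathscr S}^2\le\lambda^{-4}\EE\|\theta(0)^{-1}y_0\|^2\le e^{C\lambda}\EE\|y_0\|^2 .
\]
The corresponding pair $(u,U)$ is a null control for \eqref{sys}. Since $s^7\theta^2\le C$, part (i) follows from \eqref{linest}.

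{\it Step 2. A chain of wave packets.} We now prove (ii). Choose an interval $I=(x_-,x_+)$ with $\overline I\subset G\setminus\overline{G_0}$. Fix an integer $\nu\ge3$ such that
\[
\frac\nu k>\frac47-\varepsilon,\qquad\text{where }k=\frac{7\nu+10}4 .
\]
From now on, constants may depend on $I$ and $\nu$, but not on $M$. The symbol $\asymp$ denotes comparability up to such constants. On $I$, define
\[
d=(x-x_-)(x_+-x),\quad\Psi=d^{-\nu},\quad q=\Psi',\quad h=d^{1+\nu/2},\quad\Gamma=\frac{|q|^3}h,\quad\Lambda=\frac\Gamma d .
\]
If $\delta>0$ is small enough, then on $\{d\le\delta\}$ we have
\[
|q|\asymp d^{-\nu-1},\qquad|q|h\ge1,\qquad\Gamma\asymp d^{-7\nu/2-4},\qquad\Lambda\asymp d^{-2k},\qquad\Gamma\le\Lambda\le q^4 .
\]
The last inequality holds because $\Lambda/q^4\asymp d^{\nu/2-1}$.

Start from each of the two points where $d=\delta$, and move toward the nearer endpoint of $I$ by steps of length $h(x)/2$, where $x$ is the current point. Enumerate all the points so obtained as $x_1,x_2,\dots$. Let $J_n$ be the interval with centre $x_n$ and radius $h(x_n)$.

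Since $h/d\le\delta^{\nu/2}$ at $x_n$, we have $J_n\subset I$, and $d\asymp d(x_n)$ and $h\asymp h(x_n)$ on $J_n$. Consecutive points are $h/2$ apart, so the intervals $J_n$ have bounded overlap. Their closed middle halves cover $\{d\le\delta\}$. As $|\Psi''|\le Cd^{-\nu-2}=Ch^{-2}$,
\begin{equation}\label{tay2}
|\Psi(x)-\Psi(x_n)-q(x_n)(x-x_n)|\le C\qquad\text{on }J_n .
\end{equation}

Apply Lemma \ref{Lpacket} with centre $x_n$, with the values of $q,h,\Lambda$ at $x_n$, with $N=4\nu+4$, and with the time-independent $\psi$. Multiply the resulting triple by $e^{-\Psi(x_n)}$ and call it $(z_n,\Phi_n,R_n)$. Note that $\Gamma(\Gamma/\Lambda)^N=\Gamma d^N\le C$. By \eqref{packet} and \eqref{tay2}, uniformly in $n$ and for $0\le i\le4$,
\begin{equation}\label{chain}
|\partial_x^iz_n|\le Cd^{-i(\nu+1)}e^{-\Psi},\qquad|\Phi_n|\le Ce^{-\Psi},\qquad|R_n|\le Cd^{-k}e^{-\Psi}.
\end{equation}
Moreover, $|z_n|\ge ce^{-\Psi}$ on the middle half of $J_n$.

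To cover the rest of $I$, choose a deterministic $z_0\in C_0^\infty(I)$ with $z_0=1$ on $\{d\ge\delta\}$. Put $\Phi_0=-z_0''''$ and $R_0=0$. This triple also satisfies the equation and \eqref{chain}.

{\it Step 3. The adjoint state.} Let $\Theta$ be $\mathcal F_0$-measurable and uniform on $[0,2\pi]$. Define
\[
(r,\Phi,R)=\operatorname{Re}\sum_{n\ge0}e^{\mathrm i(n+1)\Theta}(z_n,\Phi_n,R_n),
\]
and extend it by zero outside $I$. By \eqref{chain} and bounded overlap, the series converge uniformly, and so do the first four $x$-derivatives of the series for $r$. Hence $(r,R)$ solves \eqref{back} with $\phi_0=\Phi$, $\phi_1=\phi_2=0$ and $r_T=r(T)$. It vanishes on $G_0$.

Since $\Theta$ is independent of $B$, averaging over $\Theta$ gives $\EE r^2=\frac12\sum_n\EE|z_n|^2$. Thus, on $[0,T]\times I$,
\begin{equation}\label{ratio}
|r|_\Omega\ge ce^{-\Psi},\qquad|\Phi|_\Omega\le\kappa_*|r|_\Omega,\qquad|R|_\Omega\le C_3d^{-k}|r|_\Omega ,
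\end{equation}
for some constants $\kappa_*$ and $C_3$.

{\it Step 4. The lower bound.} Let $I_M=\{x\in I:C_3d(x)^{-k}\le M\}$. Define $f=0$ for $x\notin I$, and
\[
f(y,U)=-\frac r{\EE r^2}\Big(\EE[\Phi y]+\chi_{I_M}\EE[RU]\Big)\qquad\text{for }x\in I .
\]
All expectations are taken at the same point $(t,x)$. The map $f$ is linear and takes predictable values. By \eqref{ratio} and the Cauchy-Schwarz inequality, $f\in\mathscr N(\kappa_*,M)$. By construction,
\[
\EE[f(y,U)r]=-\EE[\Phi y]-\chi_{I_M}\EE[RU].
\]

Take $y_0=r(0)$. This datum is nonzero by \eqref{ratio} and does not depend on $M$. Let $(u,U)$ be any null control for it. Since $r=0$ on $G_0$, identity \eqref{dual} with $\phi=f(y,U)$ reduces to
\begin{equation}\label{final}
\EE\|y_0\|^2=-\EE\int_0^T\!\!\int_{I\setminus I_M}UR\dxt .
\end{equation}
On $I\setminus I_M$ we have $\Psi\ge(M/C_3)^{\nu/k}$. Therefore, by \eqref{chain},
\[
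|R|\le Cd^{-k}e^{-\Psi}\le Ce^{-\Psi/2}\le C\exp\big(-\tfrac12(M/C_3)^{\nu/k}\big)\qquad\text{on }I\setminus I_M .
\]
The Cauchy-Schwarz inequality in \eqref{final} now gives
\[
\EE\int_0^T\|U\|^2\dt\ge c\,\exp\big((M/C_3)^{\nu/k}\big)\,\big(\EE\|y_0\|^2\big)^2 .
\]
Since $\nu/k>4/7-\varepsilon$, part (ii) holds for all large $M$.
\end{proof}

\section*{Appendix A}
We show that the same argument applies to the stochastic heat equation. Let $\mathcal O\subset\mathbb R^n$ be a bounded smooth domain, and let $\mathcal O_0\subset\mathcal O$ be nonempty and open. By \cite{FI}, there is $\beta\in C^\infty(\overline{\mathcal O})$ that is positive in $\mathcal O$, vanishes on $\partial\mathcal O$, and has no critical point in $\overline{\mathcal O}\setminus\mathcal O_0$. In this appendix, norms are those of $L^2(\mathcal O)$, and
\[
s=\frac\lambda{t(T-t)},\qquad\ell=s\big(e^{\mu\beta}-e^{2\mu\max\beta}\big),\qquad\theta=e^\ell .
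\]

\medskip
\noindent{\bf Proposition A.1.} {\it Let $\mu$ be large and fixed. Let $(r,R)$ solve $\dd r+\Delta r\dt=\Phi\dt+R\,\dd B(t)$ with zero Dirichlet data, where $\Phi\in\LF(0,T;L^2(\mathcal O))$ and $r(T)\in L^2_{\mathcal F_T}(\Omega;L^2(\mathcal O))$. Then, for large $\lambda$,
\[
\EE\int_0^Ts^3\|\theta r\|^2\dt\le C\,\EE\int_0^T\big(s^3\|\theta r\|_{\mathcal O_0}^2+\|\theta\Phi\|^2+s^{3/2}\|\theta R\|^2\big)\dt .
\]}

\begin{proof}
Here $S=-\Delta-|\nabla\ell|^2+\ell_t$ and $K=2\nabla\ell\cdot\nabla+\Delta\ell$. For $w\in H^2\cap H_0^1$, integration by parts gives
\begin{align*}
\langle S_tw,w\rangle+2\langle Sw,Kw\rangle={}&4\int_{\mathcal O}\big(\nabla^2\ell(\nabla w,\nabla w)+\nabla^2\ell(\nabla\ell,\nabla\ell)w^2\big)\dx\\
&+\int_{\mathcal O}(\ell_{tt}-4\nabla\ell\cdot\nabla\ell_t-\Delta^2\ell)w^2\dx-2\int_{\partial\mathcal O}\partial_{\mathbf n}\ell\,|\partial_{\mathbf n}w|^2 ,
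\end{align*}
where $\mathbf n$ is the outer normal. The boundary term is nonnegative. The coefficient in the second integral is bounded by $C_\mu s^3/\lambda$. With $C$ independent of $\mu$,
\[
\nabla^2\ell\ge-Cs\mu e^{\mu\beta},\qquad\nabla^2\ell(\nabla\ell,\nabla\ell)\ge s^3e^{3\mu\beta}\big(\mu^4|\nabla\beta|^4-C\mu^3\big).
\]
We also have
\[
\int_{\mathcal O}e^{\mu\beta}|\nabla w|^2\dx=\langle Sw,e^{\mu\beta}w\rangle+\int_{\mathcal O}\big(e^{\mu\beta}(|\nabla\ell|^2-\ell_t)+\tfrac12\Delta e^{\mu\beta}\big)w^2\dx .
\]
By Young's inequality, it follows that
\begin{align*}
&\langle S_tw,w\rangle+2\langle Sw,Kw\rangle+\|Sw\|^2\\
&\qquad\ge s^3\int_{\mathcal O}\big[e^{3\mu\beta}(4\mu^4|\nabla\beta|^4-C\mu^3)-C_\mu\lambda^{-1}\big]w^2\dx .
\end{align*}
Taking $\mu$ and then $\lambda$ large, we obtain \eqref{slice} with $s^3$ and $\mathcal O_0$ in place of $s^7$ and $G_0$.

The function $\Gamma=s^{3/2}$ satisfies $|\Gamma'|\le\frac12\Gamma^2$ for large $\lambda$. As in Step 1 of Lemma \ref{Ldet}, Lemma \ref{Lscalar} gives \eqref{L2a} with the powers $3$ and $3/2$, for every $\tau>0$. As $\tau\to0$, the term at time $\tau$ disappears, because $\theta$ now vanishes at $t=0$. The representation \eqref{rep} holds with $A$ the Dirichlet realization of $-\Delta$. We conclude as in Step 2 of the proof of Theorem \ref{carleman}.
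\end{proof}

\end{document}
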